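# Rotation and Rewards in Strategic Experimentation with Poisson Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how well players can do in Markov perfect equilibria of the Poisson bandit game of Keller and Rady (2010), keeping their class of piecewise Lipschitz strategies. For all parameters and any number of players, we determine the highest payoff function that equilibria with nearly equal payoffs can approach. With three or more players, it yields a Pareto improvement over Keller and Rady's asymmetric equilibria with frequent turns. As the discount rate $r$ vanishes, we determine the highest average payoff over all Markov perfect equilibria up to an error $o(r)$. The new equilibria then capture a share of the gains from cooperation that tends to one, whereas the share captured by the earlier ones tends to zero. For two players, one equilibrium maximizes the average payoff at all beliefs if the good arm's intensity is less than twice the bad arm's and the players are patient enough. No such equilibrium exists if the bad arm's intensity is small enough.

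**Keywords:** Strategic Experimentation, Two-Armed Bandit, Poisson Process, Markov Perfect Equilibrium, Free-Riding.

**JEL Classification Numbers:** C73, D83, O32.

## 1 Introduction

When the members of a research team see each other's results, each would like the others to pay for the next experiment. How much the team loses depends on how it organizes the work. Its members can all contribute a little, they can take turns, or they can compensate whoever carries on when prospects are poor. This paper asks how much such arrangements can achieve when behavior depends on the current belief alone.

The setting is the game of Keller and Rady (2010), henceforth KR. Each of $N$ players divides a resource between a safe arm and a risky arm. The risky arm pays lump sums at the rate $\lambda_1$ if it is good and at the lower rate $\lambda_0>0$ if it is bad. KR's main result constructs asymmetric Markov perfect equilibria (MPE) that Pareto dominate the unique symmetric one. In these equilibria the players act alike at optimistic beliefs and take turns over a range of pessimistic beliefs so short that any success ends the turn-taking. KR do not determine how far the improvement can be carried.

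Our first result gives the exact answer for equilibria that, like theirs, treat the players almost equally. For all parameters there is a highest payoff function that such equilibria can approach. Approaching it requires a committee of experimenters whose size depends on the belief and whose membership rotates. For $N\ge3$, every player can obtain strictly more than KR's average payoff at every interior belief where their equilibria involve experimentation.

Our second result covers all MPE, however unequal, when players are patient. We find the limit of the lowest equilibrium stopping belief, relative to a single agent's, and the highest average payoff up to an error $o(r)$. In this limit, the new equilibria close almost the whole gap between the single-agent payoff and the cooperative payoff. KR's equilibria close almost none of it.

Our third result concerns a suggestion in the abstract of KR's published paper, based on two-player computations: that no equilibrium maximizes the average payoff at all beliefs at once. For two players, we prove this when $\lambda_0$ is small. We disprove it when $\lambda_1<2\lambda_0$ and $r$ is small. In that case the last experimenter can be fully rewarded without slowing experimentation anywhere.

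Several ingredients come from earlier work. Bolton and Harris (1999) introduced the game with Brownian payoffs. Bolton and Harris (2000) characterize all Markov equilibria of its undiscounted version, where the problem can be solved belief by belief. The idea of choosing the group of active players so as to maximize total experimentation goes back to that paper. Turn-taking with conclusive news is analyzed by Keller, Rady and Cripps (2005). KR propose rewarding the last experimenter, and remark without proof that turn-taking at higher intensities would raise payoffs further. We also adapt their comparison arguments and their way of equalizing payoffs at the ends of short intervals. The main new difficulty in the construction is that successes may now lead to beliefs at which payoffs are unequal.

The closest later work is Hörner, Klein and Rady (2022). They characterize the best and worst average payoffs of perfect Bayesian equilibria in the frequent-action limit of the discrete-time game. Their equilibria rely on history-dependent punishments, so their results leave open what Markov equilibria can achieve.

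Section 2 presents the model. Section 3 introduces a constrained benchmark, and Section 4 uses it to bound equilibrium payoffs. Section 5 constructs equilibria and proves the first result. Sections 6 and 7 treat patient players and uniformly best equilibria. Section 8 concludes. The longer proofs are in the Appendix.

## 2 Poisson Bandits

Time is continuous and the discount rate is $r>0$. Each of $N\ge2$ players allocates a fraction $k_n$ of a unit resource to a risky arm $R$ and the rest to a safe arm $S$. The safe arm pays the flow $(1-k_n)s$. The risky arm pays lump sums of mean $h$, at the rate $k_n\lambda_1$ if it is good and $k_n\lambda_0$ if it is bad, where $0<\lambda_0h<s<\lambda_1h$. All risky arms have the same type, arrivals are conditionally independent, and actions and outcomes are public.

Let $p$ be the common belief that the arms are good. As in KR, a strategy is a function of the left-limit belief that is left-continuous, and Lipschitz on each of finitely many intervals. *Every statement below refers to this class of strategies.* We write $K=\sum_nk_n$ for the intensity of experimentation and $u_n(p)$ for player $n$'s payoff in per-period units. A player is *active* if $k_n>0$.

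It is convenient to change variables. Put

$$\Lambda=\frac{\lambda_1}{\lambda_0},\quad J=\ln\Lambda,\quad \sigma=\frac{\Lambda-1}{J},\quad D=\Lambda-1-J,\quad \rho=\frac r{\lambda_0},$$

and define the state $x$ and the normalized payoff $v_n$ by

$$\Lambda^x=\frac{p\,(\lambda_1h-s)}{(1-p)(s-\lambda_0h)},\qquad v_n(x)=\frac{u_n(p)-s}{(1-p)(s-\lambda_0h)}.$$

The myopic cut-off is $x=0$, and a success raises $x$ by one. In these units, the opportunity cost of $R$ is $\gamma(x)=1-\Lambda^x$. Its informational benefit is $Lv_n/\rho$, where

$$Lv(x)=v(x+1)-v(x)-\sigma v'(x).$$

Derivatives are taken from the left, except at the left end of an interval under consideration. Direct computation gives $L\gamma=0$, $Lx=-D/J$ and $L\Lambda^{x/2}=-\Lambda^{x/2}/B$, where $B=2/(\sqrt\Lambda-1)^2$. A bar denotes the average over players.

We use three facts from KR's Sections 3 and 4. (Section and proposition numbers refer to their 2009 discussion paper.)

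*Cooperative solution.* Let $\nu_M>0$ solve $e^{-\nu}-1+\sigma\nu=\rho/M$, and let $\Lambda^{x_M^*}=\nu_M/(\nu_M+J)$. The highest average payoff of $M$ cooperating players is $V_M=0$ up to $x_M^*$, and

$$V_M(x)=-\gamma(x)+\gamma(x_M^*)e^{-\nu_M(x-x_M^*)}$$

beyond, where it is increasing. It is $C^1$ and satisfies $LV_M\le\rho(V_M+\gamma)/M$, with equality for $x\ge x_M^*$. We write $\nu=\nu_N$.

*Equilibrium conditions.* MPE payoffs are continuous and vanish where $K=0$. Where $K>0$ they are left-differentiable, are $C^1$ on intervals where actions are continuous, and satisfy

$$K\,Lv_n=\rho(v_n+k_n\gamma),\tag{1}$$

$$k_n>0\Rightarrow Lv_n\ge\rho\gamma,\qquad k_n<1\Rightarrow Lv_n\le\rho\gamma.\tag{2}$$

Conversely, suppose continuous, piecewise $C^1$ functions with bounded $u_n$ satisfy (1) and (2) everywhere. Then the profile is an MPE with these payoffs. For $K>0$, the two inequalities in (2) are equivalent to $v_n\ge(K-k_n)\gamma$ and $v_n\le(K-k_n)\gamma$, respectively.

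*Payoff bounds.* In an MPE, $V_1\le v_n\le\Lambda^x$ and $\bar v\le V_N$. Here $\Lambda^x$ is the full-information payoff. For $x\ge0$ everyone plays $R$, and

$$v_n(x)=-\gamma(x)+C_ne^{-\nu x}.\tag{3}$$

The *threshold* of an MPE is $x_0=\inf\{x:K(x)>0\}$. The facts above imply $x_N^*-1\le x_0\le x_1^*$.

We repeatedly use the identity

$$\sigma\,(e^{\beta x}v)'=e^{\beta x}\big[v(x+1)-(Lv-\rho v)\big],\qquad\beta=(1+\rho)/\sigma,\tag{4}$$

and the following observation.

**Lemma 1 (Maximum principle)** *Let $f$ be continuous on $[a,\infty)$, with $f(a)\le0$ and $\limsup_{x\to\infty}f(x)\le0$. If $Lf(x)\ge0$ at every $x>a$ with $f(x)>0$, then $f\le0$.*

PROOF: Otherwise $f$ has a positive maximum. At the largest maximizer, $f'(x)\ge0$ and $f(x+1)<f(x)$, so $Lf(x)<0$. ■

It follows that *$v_n+\gamma$ is non-increasing in every MPE*. To see this, note that $v_n+\gamma\ge0$, and apply the lemma to $f=v_n+\gamma-(v_n+\gamma)(a)$. Where $f>0$ we have $v_n>0$, hence $K>0$ and $Lf\ge0$ by (1).

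## 3 Joint Maximization under an Intensity Constraint

Suppose all players have the payoff $v>0$ at some $x<0$, and let $y=v/\gamma$. In a *committee* of $m$ active players, (2) allows each member an action of at most $\min\{1,y/(m-1)\}$, read as $1$ for $m=1$. The ratio $v/K$ is therefore at least

$$G(x,v)=\min_{1\le m\le N}\frac{\max\{v,(m-1)\gamma(x)\}}m.$$

The best size is $m<N$ for $(m-1)^2/m\le y\le m^2/(m+1)$, and $N$ for $y\ge(N-1)^2/N$.

We use this formula for all real $x$ and $v$, and put $F=G+\gamma/N$. The function $F$ is decreasing in $x$, and it is non-decreasing and 1-Lipschitz in $v$. Averaging (1) shows that, at the highest intensity, the average payoff solves

$$LU=\rho F(x,U).\tag{5}$$

**Proposition 1 (Constrained solutions)** *There is a $z^*\in[x_N^*,x_1^*]$ such that, for each $z\in[z^*,0]$, a continuous function $U_z\le V_N$ vanishes up to $z$, solves (5) beyond $z$, and has the form (3) for $x\ge0$. Moreover:*

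*(a) $U_z$ is $C^1$ and increasing on $[z,\infty)$, and $U_z+\gamma$ is non-increasing. If $z>z^*$, then $U_z'>0$ on $[z,\infty)$.*

*(b) $U_{z^*}'(z^*+)=0$, $U_{z^*}(z^*+1)=\rho\gamma(z^*)/N$, and $LU_{z^*}\le\rho F(x,U_{z^*})$ on all of $\mathbb R$.*

*(c) If $z<z'$, then $0\le U_z-U_{z'}\le\gamma(z)-\gamma(z')$ and $U_z(z+1)\le U_{z'}(z'+1)$.*

PROOF: For $C\ge0$, let $Y_C=-\gamma+Ce^{-\nu x}$ on $[0,\infty)$, where it solves (5). Extend it to the left by solving (5) on successive unit intervals. The result is $C^1$ and depends continuously on $C$.

For $C'>C$, the difference $f=Y_{C'}-Y_C$ is positive with $f'<0$. This is clear on $[0,\infty)$. At a largest zero $b$ of $f'$, equation (5) would give $\sigma f'(b)\le f(b+1)-f(b)<0$, a contradiction.

The minimum of $Y_C$ on $[x_N^*-1,0]$ is negative for $C=0$ and positive for large $C$. It therefore equals zero for some $C^*>0$, at some point $z^*<0$. Write $Y=Y_{C^*}$. Lemma 1, applied on $[z^*,\infty)$ to $Y(\cdot)-Y(\cdot+\varepsilon)$, shows that $Y$ is non-decreasing there. It is not constant on any interval, because $Y(x+1)=Y(x)+\rho F(x,Y(x))$ would decrease on that interval.

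Since $G(x,v)\ge v/N$ for $v\ge0$, Lemma 1 also gives $Y\le V_N$ on $[z^*,\infty)$. Hence $z^*\ge x_N^*$, the minimum is interior, and $Y'(z^*)=0$.

For $C<C^*$ we have $Y_C'>0$ on $[z^*,\infty)$. So each $z\in[z^*,0]$ is a zero of exactly one $Y_C$ with $0\le C\le C^*$. Let $U_z$ equal this function above $z$ and zero below. Monotonicity of $U_z+\gamma$ follows as it did for $v_n+\gamma$. This proves (a).

Equation (5) at $z^*+$ gives the value of $U_{z^*}(z^*+1)$. For $x\le z^*$, it follows that $LU_{z^*}(x)=U_{z^*}(x+1)\le\rho\gamma(x)/N$. This proves (b). As $F(x,V_1)\le V_1+\gamma$, Lemma 1 now yields $V_1\le U_{z^*}$, so $z^*\le x_1^*$.

In (c), the difference $U_z-U_{z'}$ is non-negative and largest at $z'$, where it is at most $\gamma(z)-\gamma(z')$ by (a). The last claim follows from Lemma 1 applied to $t\mapsto U_z(z+t)-U_{z'}(z'+t)$. ■

Let $H(z)=U_z(z+1)-\rho\gamma(z)$. This measures the incentive to experiment at $z$ of a player who receives the average payoff after a success. The function $H$ is continuous, with $H(z^*)<0<H(0)$ and

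$$H(z')-H(z)\ge\rho\,[\gamma(z)-\gamma(z')]>0\qquad\text{for }z<z'.\tag{6}$$

It thus has a unique zero $\hat z$. We write $\hat U=U_{\hat z}$.

## 4 The Strategic Problem

KR's Proposition 5 studies the incentive at the threshold when a single player is the last to experiment. We need a statement that holds in every MPE.

**Proposition 2 (Incentive at the threshold)** *In every MPE, $v_n(x_0+1)\ge\rho\gamma(x_0)$ for some $n$. Consequently $x_0\ge x_N^*$.*

PROOF: Suppose that $a_n=\rho\gamma(x_0)-v_n(x_0+1)>0$ for all $n$. We work on a small interval $(x_0,x_0+\varepsilon)$ on which all actions are Lipschitz. The terms $o(1)$ vanish as $x\downarrow x_0$.

By (2), an active player has $\sigma v_n'\le-a_n+o(1)<0$. Since $v_n\ge0=v_n(x_0)$, no player is active throughout a right neighborhood of $x_0$. Hence all $k_n(x_0+)=0$, and we may assume $K<1$. Active players are then indifferent. With $y_l=v_l/\gamma$, each active player $l$ satisfies

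$$K=y_l+k_l,\qquad\sigma\gamma(x_0)\,y_l'=-a_l+o(1).$$

Among the players who are active arbitrarily close to $x_0$, let $n$ have the smallest $a_n$. At almost every point where $n$ is active, the inactive players have $k_l'=0$. Summing $K'=y_l'+k_l'$ over the $m$ active players gives $(m-1)K'=\sum y_l'<0$. Thus $m\ge2$ and

$$\sigma\gamma(x_0)\,k_n'\le-\frac{a_n}{m-1}+o(1)<0.$$

So $k_n$ is non-increasing near $x_0$. As $k_n(x_0+)=0$, it vanishes there, a contradiction.

Finally, $\rho\gamma(x_0)\le N\bar v(x_0+1)\le NV_N(x_0+1)$, whereas $\rho\gamma(x_N^*)=NV_N(x_N^*+1)$. Hence $x_0\ge x_N^*$. ■

We measure the *inequality* of an MPE by $\delta=\max_n\sup_x(v_n-\bar v)$. By (3), only $x\le0$ matters. So $\delta$ is within a fixed factor of $\max_n\sup_p(u_n-\bar u)$.

**Proposition 3 (Upper bounds)** *Let $A=\rho J|x_N^*|/D$. Every MPE satisfies, with $z=\max\{x_0,z^*\}$,*

$$\bar v\le U_z+A\delta\qquad\text{and}\qquad\bar v\le\hat U+\Big(A+\frac{A+1}\rho\Big)\delta.$$

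*If $N=2$, then $\bar v\le U_z\le U_{z^*}$ whatever the value of $\delta$.*

PROOF: Where $K>0$, we have $L\bar v=\rho(\bar v/K+\gamma/N)$. We claim that

$$\bar v/K\ge G(x,\bar v)-\delta.\tag{7}$$

If $x\ge0$ or $K\le1$, this holds even without $\delta$. Otherwise let $m\ge K>1$ players be active. Summing $v_n\ge(K-k_n)\gamma$ over them gives $m(\bar v+\delta)\ge(m-1)K\gamma$. Together with $\bar v/K\ge\bar v/m$, this proves (7). For $N=2$ the sum runs over all players, so $\delta$ can be dropped.

By (7) and Proposition 1(b), Lemma 1 applies on $[x_0,\infty)$ to

$$\bar v-U_z-\delta\rho J(x-x_0)/D.$$

This proves the first bound for $x\le0$, and (3) extends it to $x>0$. For $N=2$, the same argument works without the last term.

The second bound follows from the first if $z\ge\hat z$. If $z<\hat z$, Proposition 2 gives

$$\rho\gamma(z)\le\bar v(x_0+1)+\delta\le U_z(z+1)+(A+1)\delta.$$

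By Proposition 1(c) and (6), $U_z-\hat U\le-H(z)/\rho\le(A+1)\delta/\rho$. ■

## 5 Asymmetric Equilibria

### 5.1 Constructing Equilibria

We allow player 1 to be rewarded at pessimistic beliefs. Take $z\in(z^*,0)$, $T>0$, and a $C^1$ function $d$ on $[0,\infty)$ that vanishes at $0$ and on $[T,\infty)$. Define *target payoffs* that vanish up to $z$ and are given beyond $z$ by

$$w_1(x)=U_z(x)+d(x-z),\qquad w_n(x)=U_z(x)-\frac{d(x-z)}{N-1}\quad(n\ge2).$$

If $K=1$, the *share* of the work that would give player $n$ this payoff is

$$\alpha_n=\frac{Lw_n-\rho w_n}{\rho\gamma}.$$

We call the schedule $(z,d)$ *admissible* if

- (R1) $NU_z(z+T)<\gamma(z+T)$;
- (R2) $\alpha_n>0$ and $w_n'>0$ on $[z,z+T]$ for all $n$;
- (R3) $\max_nw_n(z+1)=\rho\gamma(z)$.

Under (R1), the best committee on $(z,z+T]$ has one member. There $U_z$ solves the equation for the average payoff under $K=1$,

$$L\bar v=\rho(\bar v+\gamma/N),\tag{8}$$

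and so the shares sum to one.

**Proposition 4 (Implementation)** *For every admissible schedule there is a sequence of MPE whose thresholds converge to $z$ and whose payoffs $v_n$ converge uniformly to $w_n$.*

PROOF: See the Appendix. ■

The construction has three phases. Above $z+T$, committee membership rotates quickly. Below $z+T$, the players take turns in proportion to their shares. Just above $z$, two players divide their resources over a short interval, whose length is chosen so that all payoffs reach zero exactly where the incentive to experiment ends. Each member of the sequence is an exact equilibrium with finitely many changes of roles.

### 5.2 Pareto Improvements

Let $W$ be the normalized average payoff in the equilibria of KR's Proposition 6. We recall their properties. There are points $x^\flat<x^\sharp\le x^\flat+1$ such that nobody experiments up to $x^\flat$, and the players take turns on $(x^\flat,x^\sharp]$, where $W\le(1-1/N)\gamma$. Above $x^\sharp$ they all have the payoff $W$ and use a common action, equal to $\min\{1,W/((N-1)\gamma)\}$ for $x<0$. The function $W$ is increasing above $x^\flat$, is at least the symmetric MPE payoff, and satisfies $W(x^\flat+1)=\rho\gamma(x^\flat)$. As turns become more frequent, individual payoffs converge uniformly to $W$.

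**Proposition 5 (Best equal-payoff equilibria)** *For all parameters and all $N\ge2$:*

*(a) There is a sequence of MPE in which every player's payoff converges uniformly to $\hat U$.*

*(b) Along any sequence of MPE with $\delta\to0$, $\limsup v_n\le\hat U$ for every player and at every state.*

*(c) Suppose that $N\ge3$, or that $N=2$ and $W(x^\sharp)<\gamma(x^\sharp)/2$. Then $\hat z<x^\flat$, and there is an MPE with $v_n>W$ on $[x^\flat,\infty)$ for all $n$. It Pareto dominates the symmetric MPE, and also KR's asymmetric equilibria with sufficiently frequent turns.*

PROOF: The schedule $(\hat z,0)$ is admissible for small $T$, which gives (a). Part (b) follows from Proposition 3.

For (c), let turns in KR's equilibria become frequent. Then (b) gives $f=\hat U-W\ge0$, and (7) gives $LW\ge\rho F(x,W)$ above $x^\flat$. Hence $Lf\le\rho f$ there.

Suppose $f(x)=0$ for some $x\ge x^\flat$. If $x=x^\flat$, then $\hat z=x^\flat$ and so $f(x^\flat+1)=0$. We may therefore take $x>x^\flat$. Then $f'(x)\le0$ and $Lf(x)\le0$, which forces $f(x+1)=0$. Thus $f$ has arbitrarily large zeros. By (4), $e^{\beta x}f$ is non-decreasing above $x^\flat$, so $f$ vanishes there.

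It follows that $W/K=G(x,W)$ at all $x>x^\flat$. For $N\ge3$, this fails where $W=\gamma$, since there $G=\gamma/2$ and $K=N/(N-1)<2$. In the stated case with $N=2$, it fails just above $x^\sharp$, where $K<1$.

So $f>0$ on $[x^\flat,\infty)$, and $f$ has a positive minimum on $[x^\flat,0]$. The remaining claims follow from (a) and (3). ■

The condition for $N=2$ in (c) holds for small $r$, because $W(x^\sharp)\le\rho$ and $x^\sharp\le x_1^*+1\to-\infty$.

## 6 Patient Players

We now let $r\to0$ with all other parameters fixed, and place no restriction on inequality. Define

$$\zeta_N=\max_{0\le t\le1}\frac{D+Jt}{\Lambda-1+(N-1)(\Lambda^t-1)}.$$

Let $X_t=x-\sigma t+\Pi_t$, where $\Pi$ is a Poisson process of rate one, and put

$$Q(x)=\mathrm E\int_0^\infty\Big[G\big(X_t,\Lambda^{X_t}\big)-\frac{\Lambda^{X_t}}N\Big]dt.$$

The generator of $X$ is $L$. The integrand lies between $0$ and $\Lambda^{X_t/2}$, so $0\le Q(x)\le B\Lambda^{x/2}$. Neither $\zeta_N$ nor $Q$ depends on $r$.

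**Proposition 6 (Best equilibria for patient players)** *Fix $N\ge2$ and a state $x$, and let $r\to0$.*

*(a) The infimum over all MPE of the threshold belief, divided by the single-agent cut-off belief, tends to $\zeta_N\in[1/N,1)$. The cooperative ratio tends to $1/N$, and $\zeta_N=1/N$ if and only if $\lambda_1/\lambda_0\le N/(N-1)$.*

*(b) With the supremum taken over all MPE,*

$$V_N(x)-\sup\bar v(x)=\rho\left[\frac{N\zeta_N-1-\ln(N\zeta_N)}{ND}+Q(x)\right]+o(\rho).$$

*(c) The shares of the gains from cooperation satisfy*

$$\frac{\hat U(x)-V_1(x)}{V_N(x)-V_1(x)}\to1,\qquad\frac{W(x)-V_1(x)}{V_N(x)-V_1(x)}\to0.$$

PROOF: See the Appendix. ■

Part (c) has a simple explanation. Patient players incur most of their costs over a long range of pessimistic states. In KR's equilibria they are indifferent between the arms over nearly all of this range, so each fares as if she paid for all the information herself. Taking turns over that range divides the cost by $N$.

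The gains from cooperation are of order $r\ln(1/r)$. Rewarding the last experimenter adds only a term of order $r$, but this term is needed for (b).

## 7 Uniformly Best Equilibria

Call an MPE *uniformly best* if no MPE has a higher average payoff at any belief.

**Proposition 7 (Existence and non-existence)** *Let $N=2$.*

*(a) Fix $\lambda_0,\lambda_1,s,h$ with $\lambda_1<2\lambda_0$. For all sufficiently small $r$, there is a uniformly best MPE. Its average payoff is exactly $U_{z^*}$.*

*(b) Fix $r,\lambda_1,s,h$. For all sufficiently small $\lambda_0>0$, no MPE is uniformly best.*

PROOF: See the Appendix. ■

In (a), a success at the threshold leaves the players deep inside the range where they take turns. At that state the last experimenter receives the entire surplus, and his opponent receives exactly the safe payoff. He repays the advantage through longer turns at higher beliefs, so payoffs are equal again by the time both must be active.

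In (b), every success leads to beliefs where both play $R$. A reward then requires unequal payoffs at those beliefs, and this costs more experimentation than it induces. This is the trade-off that KR found numerically.

## 8 Concluding Remarks

Rotating committees exhaust what Markov equilibria with nearly equal payoffs can achieve. Adding a reward for the last experimenter gives the best average payoff for patient players, up to $o(r)$.

Two questions remain open. We have not determined the best average payoff over all MPE at a fixed discount rate, except in Proposition 7(a). Nor have we located the boundary between the two cases of Proposition 7. Our bounds also do not cover strategies with infinitely many switches, such as those in Keller, Rady and Cripps (2005).

## Appendix

A *continuation above $a$* consists of actions on $(a,\infty)$ from our strategy class, with $K>0$, and continuous functions $v_n$ on $[a,\infty)$ that satisfy (1)–(3). We also require the $v_n$ to be piecewise analytic, with finitely many pieces, each analytic up to its endpoints. This is automatic below, since we solve finitely many analytic differential equations from right to left.

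**Lemma A.1 (Rotation)** *For $z\in(z^*,0)$, $a>z$ and $\varepsilon>0$, there is a continuation above $a$ with $|v_n-U_z|<\varepsilon$ for all $n$.*

PROOF: The ratio $y=U_z/\gamma$ increases on $[z,0)$. Let $a'$ be the point where it equals $(N-1)^2/N$. Above $a'$, use the committee of all players, so that $v_n=U_z$. We may assume $a<a'$.

We use two kinds of *regime* for a committee of size $m$. Non-members always play $S$. In the *pure* regime, members play $R$. In the *mixed* regime, $m\ge2$ and members play

$$k_n=K-\frac{v_n}\gamma,\qquad K=\frac1{(m-1)\gamma}\sum_{\text{members }l}v_l.$$

Call the pure regime *strict* at $y$ if $m-1<y<m$, and the mixed regime strict if $0<y<m-1$. A strict regime prescribes feasible actions and satisfies (2) whenever all $v_n/\gamma$ are close enough to $y$.

*Step 1: A reference path.* On $[a,a']$, the regimes that generate $U_z$ are strict except where $y=i\in\{1,\dots,N-2\}$. At such a point, the mixed regime with $m=N$ is strict, and it gives $Lv=\rho\gamma$.

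Let $I=U_z(x+1)-U_z(x)$ at that point. Proposition 1(a) gives $I\ge\rho F>\rho\gamma/2$ and $(\Lambda-1)\Lambda^x\ge I$. So a function $v$ that agrees with $U_z$ at $x$ and $x+1$, and has $Lv(x)=\rho\gamma(x)$, satisfies

$$\sigma\gamma\,(v/\gamma)'=I-\rho\gamma+i(\Lambda-1)\Lambda^x\ge2I-\rho\gamma>0.\tag{A.1}$$

Let $P=U_z$ above $a'$, and extend $P$ to the left by (5), except that $LP=\rho\gamma$ while $P/\gamma$ is within $\eta$ of one of these integers. As long as $P$ is close to $U_z$ and $\eta$ is small, $(P/\gamma)'$ has a positive lower bound independent of $\eta$. Inside the bands this follows from (A.1), and outside them from $U_z'>0$.

Each band is therefore crossed at most once, over a length $O(\eta)$. Gronwall's inequality then gives $P-U_z=O(\eta)$ throughout $[a,a']$. For a fixed small $\eta$, the path $P$ passes through finitely many regimes, each strict on the closure of its interval.

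*Step 2: Rotation.* Cut these intervals into cells of length at most $\omega$, and each cell into $N$ equal parts. On the parts, use the $N$ cyclic shifts of the committee $\{1,\dots,m\}$. Solve $Lv_n=\rho(v_n+k_n\gamma)/K$ to the left.

The right-hand side is Lipschitz in the payoff vector near $(P,\dots,P)$. At that vector, its mean over the shifts is $LP$, so its difference from $LP$ has integral $O(\omega)$ over every subinterval. Gronwall's inequality gives $v_n-P=O(\omega)$. For small $\omega$, strictness yields (2). ■

**Lemma A.2 (Taking turns)** *Let $a_0<a_1<0$. Let $w_1,\dots,w_N$ be continuous on $[a_0,\infty)$ and $C^1$ on $[a_0,a_1]$, with shares that are positive and sum to one there. For each $\varepsilon>0$ there is an $\varepsilon'>0$ with the following property.*

*Any continuous functions $v_n$ within $\varepsilon'$ of $w_n$ on $[a_1,\infty)$ extend to solutions of (1) on $[a_0,a_1]$ that stay within $\varepsilon$ of $w_n$. In this extension, one player uses $R$ and all others use $S$ on each of finitely many intervals.*

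*If $v_n=w_n$ on $[a_1,\infty)$ for all $n$, then $\bar v=\bar w$ and $v_n(a_0)=w_n(a_0)$. If in addition $N=2$, we can ensure $v_2\ge w_2$.*

PROOF: Whoever experiments, $\bar v$ and $\bar w$ both solve (8). Their difference is thus $O(\varepsilon')$, and zero if the data agree. The functions $f_n=(v_n-\bar v)-(w_n-\bar w)$ sum to zero. By (4),

$$\sigma(e^{\beta x}f_n)'=e^{\beta x}\big[f_n(x+1)+\rho\gamma(\alpha_n-k_n)\big].\tag{A.2}$$

Choose $\eta>0$ smaller than $\varepsilon/2$ and than half the minimum of all $\rho\gamma\alpha_n$. Divide $(a_0,a_1]$ into cells of equal length $\omega<1$, and proceed from right to left. Suppose $|f_n|\le\eta$ to the right of the cell $(c,c']$. Then $f_n(c)=0$ if and only if

$$\int_c^{c'}e^{\beta x}\rho\gamma k_n\,dx=\int_c^{c'}e^{\beta x}\big[f_n(x+1)+\rho\gamma\alpha_n\big]dx-\sigma e^{\beta c'}f_n(c').$$

The last term is $O(\varepsilon')$ in the first cell and zero in later ones. For $\varepsilon'$ small relative to $\omega$, the right-hand sides are therefore positive. They sum to $\int_c^{c'}e^{\beta x}\rho\gamma\,dx$. So we can meet all $N$ conditions by giving players $1,\dots,N$ consecutive subintervals, from left to right.

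Within the cell, $f_n=O(\omega+\varepsilon')$. For small $\omega$, this continues the induction.

If $N=2$, the bracket in (A.2) for player 2 is first positive and then negative. If $f_2$ vanishes at both ends of every cell, it is therefore non-negative. ■

**Lemma A.3 (Completion)** *Fix an admissible schedule $(z,d)$. For every small $\tau>0$ and then every sufficiently small $\varepsilon>0$, the following holds.*

*Take a continuation above $b=z+\tau$ with $|v_n-w_n|\le\varepsilon$. Extend its average to the left by (8), and let $z'$ be the zero of this extension near $z$. If $\max_nv_n(z'+1)>\rho\gamma(z')$, then the continuation extends to an MPE with threshold*

$$x_0=\inf\{x\ge b-1:\max_nv_n(x+1)>\rho\gamma(x)\}.$$

*Payoffs on $(x_0,b]$ are positive and $O(\tau)$, and $x_0\to z$ as $\varepsilon\to0$.*

PROOF: The function $\max_nw_n(x+1)-\rho\gamma(x)$ is increasing and vanishes at $z$, and $U_z'(z+)>0$. So $x_0$ and $z'$ tend to $z$ as $\varepsilon\to0$. By assumption $x_0<z'$. The extended average is therefore negative at $x_0$, and its value there tends to zero with $\varepsilon$. Since $x_0+1>b$, nothing we do below changes $v_n(x+1)$ for $x\ge x_0$.

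*Step 1: Adjusting the average.* On $(b-\ell,b]$, use the mixed regime for the two players with the highest $v_n(b)$. There is an $\ell_0>0$, independent of small $\varepsilon$, such that for $\ell\le\ell_0$ all payoffs stay in $(0,\gamma/(2N))$ and below the sum of the two members' payoffs. That sum is $K\gamma$, so (2) holds.

On this interval $L\bar v\ge2\rho\gamma/N$, which exceeds the right-hand side of (8) by at least $\rho\gamma/(2N)$. Continue the average by (8) to the left of $b-\ell$. By (4), the insertion raises $\bar v(x_0)$ by an amount that is continuous in $\ell$ and at least a positive constant times $\ell$. We can thus choose $\ell$ so that $\bar v(x_0)=0$, and $\ell\to0$ as $\varepsilon\to0$.

*Step 2: The last experimenter.* By piecewise analyticity, some player $n$ has $v_n(x+1)>\rho\gamma(x)$ on an interval $(x_0,x_0+\ell']$, where $\ell'$ can be taken as small as we like. Let him alone play $R$ there, and solve (1) to the right from zero payoffs at $x_0$. By (4), all payoffs are positive on this interval. Their average is the function $\bar v$ from Step 1.

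*Step 3: Joining the pieces.* On $[x_0+\ell',b-\ell]$, let $\tilde w_n$ be $\bar v$ plus the affine interpolation of the two boundary values of $v_n-\bar v$. Put $\tilde w_n=v_n$ further to the right.

Let first $\varepsilon,\ell'\to0$ and then $\tau\to0$. On this interval, $\tilde w_n'$ tends uniformly to $w_n'(z+)>0$, and the shares of $\tilde w_n$ tend uniformly to $\alpha_n(z)>0$. So for small values of these parameters, the $\tilde w_n$ and their shares are positive. Lemma A.2 supplies turns that keep all payoffs positive and join the two pieces continuously.

*Step 4: Best responses.* On $(x_0,b-\ell]$ we have $0<v_n\le N\bar v=O(\tau)$, hence $v_n<\gamma$, and (2) holds. Up to $x_0$, let everyone play $S$ and put $v_n=0$. There (2) requires $v_n(x+1)\le\rho\gamma(x)$. For $x\ge b-1$ this follows from the definition of $x_0$. For $x<b-1$ it holds because $v_n(x+1)=O(\tau)$. ■

PROOF OF PROPOSITION 4: Take $\tau<T$ and $\varepsilon$ as in Lemma A.3. Let $\tilde w_n$ be the targets built from $d$ and a point $\tilde z$ slightly above $z$. They are within $\varepsilon/2$ of $w_n$ and satisfy (R1) and (R2). By (6),

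$$\max_n\tilde w_n(\tilde z+1)-\rho\gamma(\tilde z)=H(\tilde z)-H(z)>0.$$

Apply Lemma A.1 above $\tilde z+T$, and Lemma A.2 on $[z+\tau,\tilde z+T]$. This gives continuations above $z+\tau$ that are arbitrarily close to $\tilde w_n$. Condition (2) holds during the turns because $0<\tilde w_n<\gamma$ there.

The zero $z'$ in Lemma A.3 is then arbitrarily close to $\tilde z$, so that lemma applies. Now let $\tau$ and $\varepsilon$ tend to zero. ■

PROOF OF PROPOSITION 6: Put $Z(x)=D\Lambda^x/\rho$. Since $\nu_M=\rho J/(MD)+O(\rho^2)$, we have $Z(x_M^*)\to1/M$. The ratio of beliefs in (a) is thus $Z(x_0)+o(1)$. Define

$$\psi_\zeta(t)=\frac{\zeta(\Lambda^t-1)-Jt/N}D,\qquad\Phi_\zeta(t)=N\psi_\zeta(t)+\frac{\zeta(\Lambda-\Lambda^t)}D.$$

Then $L\psi_\zeta=1/N$ and $L\Phi_\zeta=1$. The function $\Phi_\zeta$ is convex in $t$ and increasing in $\zeta$, and $\zeta_N$ is the value for which $\min_{[0,1]}\Phi_\zeta=1$.

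As $\Phi_{1/N}(1)=1$, we have $\zeta_N\ge1/N$. Equality holds if and only if $\Phi_{1/N}'(1)\le0$, that is, $\Lambda\le N/(N-1)$.

Let $\hat\zeta=(D+J/N)/(D+J)\in(1/N,1)$, so that $\psi_{\hat\zeta}(1)=1$. On $[0,1]$,

$$\Phi_{\hat\zeta}(t)=1+(N-1)\psi_{\hat\zeta}(t)+\frac{J(1-t)}{ND}>1.$$

Hence $\zeta_N<\hat\zeta<1$.

*Step 1: Expansion of $U_z$.* Let $z\ge z^*$ vary with $\rho$ so that $Z(z)\to\zeta<\infty$. The bounded function $f=V_N-U_z$ solves $Lf=\rho f/N-\rho q$ above $z$, where

$$q(x)=G(x,U_z(x))-U_z(x)/N\in[0,\Lambda^{x/2}].$$

The process $X$ has negative mean drift and no downward jumps, so it hits $z$ at an almost surely finite time $\tau_z$. Dynkin's formula gives

$$f(x)=V_N(z)e^{-\nu(x-z)}+\rho\,\mathrm E\int_0^{\tau_z}e^{-\rho t/N}q(X_t)\,dt.\tag{A.3}$$

The last term is at most $\rho B\Lambda^{x/2}$. The closed form of $V_N$ gives $V_N(z)/\rho\to(N\zeta-1-\ln N\zeta)/(ND)$. Also $\nu|z|\to0$, and $U_z\to\Lambda^x$ pointwise. By dominated convergence, at each fixed $x$,

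$$\frac{V_N(x)-U_z(x)}\rho\to\frac{N\zeta-1-\ln(N\zeta)}{ND}+Q(x).\tag{A.4}$$

At $x=z+t$ with $t$ bounded, the last term of (A.3) is $o(\rho)$. Hence

$$U_z(z+t)/\rho\to\psi_\zeta(t)\tag{A.5}$$

uniformly on compact subsets of $[0,\infty)$. By (5), the derivatives converge in the same way. For $z=z^*$, every limit point $\zeta$ must satisfy $\psi_\zeta'(0)=0$. So $Z(z^*)\to1/N$.

*Step 2: Bounds for all MPE.* Take any sequence of MPE as $\rho\to0$. Along a subsequence, $Z(x_0)\to\zeta\in[1/N,1]$. Then $z=\max\{x_0,z^*\}$ satisfies $z-x_0\to0$.

As $V_1\le v_n\le\Lambda^x$, we have $\delta\le1-V_1(0)=O(\rho\ln(1/\rho))$. The constant $A$ is of the same order. Proposition 3 therefore gives $\bar v\le U_z+o(\rho)$.

Let $n$ be the player from Proposition 2. Since $v_n+\gamma$ is non-increasing and all payoffs are non-negative, for $t\in[0,1]$,

$$\rho\gamma(x_0)\le v_n(x_0+1)\le N\bar v(x_0+t)+\Lambda^{x_0}(\Lambda-\Lambda^t).$$

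Dividing by $\rho$ and using (A.5) yields $\Phi_\zeta(t)\ge1$. So $\zeta\ge\zeta_N$. The limit in (A.4) increases in $\zeta\ge1/N$, so this proves one inequality in each of (a) and (b).

*Step 3: Approaching the bounds.* Write $\psi$ and $\Phi$ for the functions at $\zeta_N$, and let $t^*$ minimize $\Phi$ on $[0,\infty)$. Put $\chi=0$ up to $t^*$ and $\chi=\Phi-\Phi(t^*)$ beyond. Let $\varphi=N\psi-\chi$.

Both $\varphi$ and $\chi$ are $C^1$ and non-decreasing, and $\varphi(1)=\min_{[0,1]}\Phi=1$. Beyond $t^*$ we have $L\chi=1$. Below $t^*$,

$$0\le L\chi(t)=\chi(t+1)\le\chi(t^*+1)=1.$$

Thus $L\chi\ge0$ and $L\varphi=1-L\chi\ge0$.

For $\varepsilon\in(0,1)$, let $\zeta=(1-\varepsilon)\zeta_N+\varepsilon\hat\zeta$ and $d_0=(1-\varepsilon)(\varphi-\psi)$. Then

$$\psi_\zeta+d_0=(1-\varepsilon)\varphi+\varepsilon\psi_{\hat\zeta},\qquad\psi_\zeta-\frac{d_0}{N-1}=\frac{(1-\varepsilon)\chi}{N-1}+\varepsilon\psi_{\hat\zeta}.$$

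Both functions have positive derivatives and positive images under $L$. At $t=1$, the first equals $1$ and $d_0(1)>0$.

We now *taper* $d_0$. Beyond $t^*$ it is affine, with a slope in $(0,J/(ND))$. Modify it beyond a large $T_0$ so that it vanishes from some $T$ on, while $|d_0'|$ never exceeds that slope and $|d_0''|$ is very small. On the affected range,

$$Ld_0=-(D/J)\,d_0'+O(\sup|d_0''|),$$

so $|Ld_0|<1/N$. Since $\psi_\zeta'\to\infty$, both positivity properties survive if $T_0$ is large.

Choose $z$ with $Z(z)=\zeta$, and let $d=c_\rho\rho\,d_0$, where $c_\rho\to1$ is determined by $w_1(z+1)=\rho\gamma(z)$. By (A.5), this schedule is admissible for small $\rho$. Proposition 4 gives MPE with $|x_0-z|\le\rho$ and $|\bar v-U_z|\le\rho^2$. Using (A.4) and letting $\varepsilon\to0$ completes the proof of (a) and (b).

*Step 4: Shares of the gains.* The closed form gives

$$V_M(x)=\Lambda^x-\frac{\rho\ln(1/\rho)}{MD}+O(\rho).$$

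So $V_N(x)-V_1(x)$ is of exact order $\rho\ln(1/\rho)$. By Proposition 5(a), $\hat U\ge V_1$, and hence $\hat z\le x_1^*$. Equation (A.3) then gives $V_N(x)-\hat U(x)=O(\rho)$.

It remains to show that

$$W\le V_1+\rho\big(1+B\Lambda^{x/2}\big).$$

Up to $x^\sharp$ we have $W\le W(x^\flat+1)\le\rho$. On $(x^\sharp,0)$ all players are active, so $LW\ge\rho\gamma$ and $L(W-V_1)\ge-\rho V_1\ge-\rho\Lambda^{x/2}$. For $x\ge0$, we have $LW\ge0$ and $LV_1\le\rho$, which give the same bound. Lemma 1 now proves the claim. As $W\ge V_1$, part (c) follows. ■

PROOF OF PROPOSITION 7(a): By Proposition 3, it suffices to attain $U=U_{z^*}$. Write $z=z^*$ and $\psi=\psi_{1/2}$, so that $2\psi(t)=(e^{Jt}-1-Jt)/D$. In particular, $2\psi(1)=1$ and $2\psi(2)\ge4$.

For $\alpha\in(1/2,\Lambda/2)$ and $t\ge1$, put

$$d_0(t)=\tfrac12+(\alpha-\tfrac12)J(t-1)/D,\qquad\varphi_1=\psi+d_0,\qquad\varphi_2=\psi-d_0.$$

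Then $L\varphi_1=1-\alpha>0$, $L\varphi_2=\alpha$, $\varphi_1(1)=1$ and $\varphi_2(1)=0$. Both functions are convex with positive derivatives, as $\varphi_2'(1)=J(\Lambda/2-\alpha)/D>0$.

Because $\Lambda<2$, we can take $\alpha$ so close to $\Lambda/2$ that

$$\varphi_2(2)=\alpha+\sigma\varphi_2'(1)<1.$$

Then $\varphi_1(2)>3$, and convexity gives $\varphi_1(t+1)-\varphi_1(t)>2$ on $[1,2]$. Taper $d_0$ beyond a large $T_0\ge3$, as in the preceding proof.

Let $a$ be the point where $U=\gamma/2$. Above $a$, let both players act as a committee, with $v_n=U$. On $[z+1,\infty)$, take the targets

$$w_1=U+\rho\gamma(z)\,d_0(\cdot-z),\qquad w_2=U-\rho\gamma(z)\,d_0(\cdot-z).$$

Proposition 1(b) gives $w_1(z+1)=\rho\gamma(z)$ and $w_2(z+1)=0$. By (A.5), for small $\rho$ the targets are increasing, equal $U$ above $a$, and have positive shares on $[z+1,a]$.

Lemma A.2 gives turns on $(z+1,a]$ with non-negative payoffs within $\rho^2$ of the targets. Their average is $U$, and they equal the targets at $z+1$. For small $\rho$ and $x\in[z,z+1]$, we then have

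$$v_2(x+1)<\rho\gamma(x)\le v_1(x+1).\tag{A.6}$$

The first inequality follows from $\varphi_2(2)<1$. The second holds because $v_1$ increases on $[z+1,z+2]$, where

$$\sigma v_1'\ge v_1(x+1)-(1+\rho)v_1-\rho\gamma\ge\rho(1+o(1)).$$

On $(z,z+1]$, let player 1 experiment alone up to a point $x_s$, and player 2 alone above it. By (A.6), we can choose $x_s$ so that

$$\int_z^{z+1}e^{\beta x}\big[v_2(x+1)-\rho\gamma k_2\big]dx=0.$$

By (4), this means $v_2(z)=0$. The average is still $U$, so $v_1(z)=0$ too.

By (4) and (A.6), $e^{\beta x}v_1$ is non-decreasing on $[z,z+1]$, while $e^{\beta x}v_2$ first rises and then falls to zero. Hence $0\le v_n\le2U\le\gamma$ on all of $(z,a]$, which is (2).

Up to $z$, let both play $S$. This satisfies (2) because $v_n(x+1)\le2U(z+1)=\rho\gamma(z)\le\rho\gamma(x)$. ■

PROOF OF PROPOSITION 7(b): We use the variable $\xi=Jx$, so that $\gamma=1-e^\xi$, and mark derivatives in $\xi$ by a dot. As $\lambda_0\to0$, we have $J\to\infty$ and $\mu=\nu/J\to r/(2\lambda_1)$. The points $Jx_2^*$ and $Jx_1^*$ converge to negative limits, and $\max\{\gamma,V_1\}$ stays bounded away from zero. Constants below do not depend on $\lambda_0$ or on the equilibrium.

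For small $\lambda_0$, a success at $\xi\in[Jx_2^*,0]$ leads to a positive state. With $b_n=(v_n+k_n\gamma)/K$, equation (1) becomes

$$(\lambda_1-\lambda_0)\dot v_n=\lambda_1e^\xi-\lambda_0(1+v_n)+\lambda_0C_ne^{-\mu(\xi+J)}-rb_n.\tag{A.7}$$

In an MPE, $v_n$, $C_n$ and $b_n$ lie in $[0,1]$ on this range. So slopes are uniformly bounded where $K>0$, and

$$\lambda_1\dot v_n=\lambda_1e^\xi-rb_n+O(\lambda_0).$$

Wherever some $v_n\ge\gamma>0$, we have

$$2r\gamma\le\lambda_1e^\xi.\tag{A.8}$$

Indeed, $2\gamma\le v_n+\gamma\le\gamma(x_0)$, and Proposition 2 gives $\rho\gamma(x_0)\le\Lambda^{x_0+1}$. The same reasoning applies to $\hat U$. Let $\hat C=\hat U(0)$ and $g=\bar v-\hat U$.

*Step 1: An MPE with $g\ge0$ has $\bar v(\hat z)=0$.* We may assume $x_0<\hat z$ and $C_1\ge C_2$. Put $\eta=(C_1-C_2)/2$ and $\Delta=C_1-\hat C=g(0)+\eta$. By Proposition 2,

$$\rho\gamma(x_0)\le\hat U(x_0+1)+\Delta\le\rho\gamma(\hat z)+\Delta.$$

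Since $v_n+\gamma$ is non-increasing, it follows that

$$v_n\le\lambda_0\Delta/r<\gamma\quad\text{at all states up to }\hat z.\tag{A.9}$$

Above $\hat z$, the two-player form of (7) gives $Lg\ge\rho[\bar v/K-G(x,\bar v)]\ge0$. By Lemma 1, $g$ is non-increasing there. Hence

$$(\lambda_1-\lambda_0)\dot g\le-r\big[\bar v/K-G(x,\bar v)\big].\tag{A.10}$$

Suppose $\eta>0$, and let $\xi_2$ be the largest point at which $\min_nv_n=\gamma$. Both players use $R$ above it, so (3) holds down to $\xi_2$. At $\xi_2$, therefore, $v_2=\gamma$ and $\bar v-\gamma\ge\eta$. Bounded slopes give $\bar v>\gamma$ on an interval $I=[\xi_2-\kappa\eta,\xi_2]$, for a constant $\kappa>0$. By (A.9), $I$ lies above $\hat z$.

At a point of $I$ with $v_2\le\gamma$, we have $v_1>\gamma$, hence $k_1=1$ and $b_2\le\gamma$. So $\dot v_2>0$ there by (A.8). If $v_2\ge\gamma$ at some point $c<\xi_2$ of $I$, then $v_2-\gamma$ would have a non-positive minimum over $[c,\xi_2]$ at a point of $(c,\xi_2]$. Its left derivative there would be positive, which is impossible.

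Thus $v_2<\gamma<v_1$ in the interior of $I$, and $K=1$. The bracket in (A.10) then equals $\bar v/2\ge\max\{\gamma,V_1\}/2$. Integrating gives $g(\hat z)\ge\kappa'\Delta$ for a constant $\kappa'\in(0,1]$. This also holds if $\eta=0$, by monotonicity of $g$.

For small $\lambda_0$, comparison with (A.9) forces $\Delta=0$, and so $\bar v(\hat z)=0$.

*Step 2: Some MPE has $\bar v(\hat z)>0$.* Let $\xi'$ and $\xi''$ be the points where $\hat U=\gamma/2$ and $\hat U=\gamma$. As $\hat U\ge V_1$, the value $\gamma_*=\gamma(\xi'')$ is bounded away from zero. Fix a small $\lambda_0$, and take $C_1=\hat C+\varepsilon$ and $C_2=\hat C-5\varepsilon$ with $\varepsilon$ small.

Let both players use $R$ down to the point $\xi_2=\xi''+O(\varepsilon)$ where $v_2=\gamma$. There,

$$v_1-\gamma=6\varepsilon e^{-\mu\xi_2},\qquad g=-2\varepsilon e^{-\mu\xi_2}.$$

Below $\xi_2$, let player 1 experiment alone. Within $O(\varepsilon)$ of $\xi''$, the quantities $b_1$, $b_2$ and $L\hat U/\rho$ equal $2\gamma_*$, $\gamma_*$ and $\gamma_*$, up to $O(\varepsilon)$. By (A.7) and (A.8), $\dot v_2>0$ and

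$$\lambda_1(\dot v_1-\dot\gamma)\ge2r\gamma_*+O(\lambda_0+\varepsilon),\qquad\lambda_1\dot g=-r\gamma_*/2+O(\lambda_0+\varepsilon).$$

So $v_1$ reaches $\gamma$ at a point $\xi_1=\xi_2-O(\varepsilon)$, and (2) holds on $(\xi_1,\xi_2]$. Moreover,

$$g(\xi_1)\le\varepsilon e^{-\mu\xi_2}\big[-2+\tfrac32+O(\lambda_0+\varepsilon)\big]\le-\varepsilon/3.$$

On $(\xi',\xi_1]$, let $k_1=v_2/\gamma$ and $k_2=v_1/\gamma$. Payoffs and slopes are within $O(\varepsilon)$ of those of $\hat U$. So both payoffs are positive and increasing, and they stay at or below $\gamma$. Below $\xi'$, apply Lemma A.2 with $w_n=\hat U$, down to the state $\hat z+\tau$ of Lemma A.3. Extend the average further by (8).

Between $J\hat z$ and $\xi_1$, equation (A.7) gives

$$(\lambda_1-\lambda_0)\dot g=-\big(\lambda_0+r\mathbf 1_{\{\xi\le\xi'\}}\big)g+O(\lambda_0\varepsilon),$$

apart from a term $O(\varepsilon)$ on an interval of length $O(\varepsilon)$. Solving to the left,

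$$g(\hat z)\le-\varepsilon/3+O(\lambda_0\varepsilon+\varepsilon^2)<0.$$

The zero $z'$ of the extended average therefore exceeds $\hat z$. Since $C_1>\hat C$, we have $v_1(x+1)>\rho\gamma(x)$ for all $x\ge\hat z$. Lemma A.3, applied to the schedule $(\hat z,0)$, yields an MPE with $x_0<\hat z$ and $\bar v(\hat z)>0$.

A uniformly best MPE would have $\bar v\ge\hat U$ by Proposition 5(a), and $\bar v(\hat z)>0$ by Step 2. This contradicts Step 1. ■
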